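# Critical Jobs, Busy Periods and the Value of Look-Ahead in a Single-Stage Hybrid System with Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward decomposition algorithms control a single-stage hybrid system by exploiting the busy periods and critical jobs of its optimal sample path. We ask how often these objects occur when arrivals are random. We consider identical jobs, a smooth, strictly convex, decreasing process cost, a linear system-time cost of weight $\beta$, and renewal arrivals with a bounded density and an exponential moment. As $\beta\to0$, the mean size of a busy period grows at least exponentially in $1/\beta$. In contrast, the fraction of critical jobs is asymptotic to an explicit multiple of $\beta^{2/3}$. We determine the optimal cost to the same order, and show that a controller attains it if and only if its look-ahead window is much longer than the spacing of critical jobs. With a much shorter window, the cost due to arrival variability is asymptotically larger by a universal factor, approximately $1.863$.

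**Key words** : Hybrid system, optimal control, critical jobs, look-ahead, heavy traffic

## 1 Introduction

In many manufacturing processes, longer processing improves a job but delays the jobs behind it. The single-stage hybrid system of [1] models this tradeoff as a queue whose service times are controlled. Its optimal sample path splits into *busy periods*. These split further into *blocks* at the *critical* jobs, which depart exactly when the next job arrives. Cho, Cassandras and Pepyne [2] showed that busy periods, and intermediate segments called *zones*, can be identified in one forward pass; see also [3]. Their algorithms solve $N$ convex problems for $N$ jobs, with dimensions up to the size of a busy period or zone.

That theory treats a given arrival sequence. It does not say how large the segments typically are, or how much is gained by knowing the arrivals. Receding horizon controllers, which see arrivals through a finite window, were analyzed in [4]. Controllers for Poisson arrivals were compared numerically with the forward algorithm in [5], and studied further for linear system-time costs in [6]. The deterministic problem with linear costs also arises in processor speed scaling [7, 8].

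In this paper, we determine the statistics of the optimal sample path for identical jobs with process cost $\theta$ and linear system-time cost of weight $\beta$, under Assumptions 1–2 below. Let the interarrival times have mean $m$ and variance $\sigma^2$, and set $\kappa=\theta''(m)$ and $T=(\kappa\sigma/\beta)^{2/3}$. We prove the following as $\beta\to0$, the regime in which quality dominates and the server is almost always busy.

(i) Zones and busy periods coincide almost surely. Their mean size is at least exponential in $1/\beta$, and we find the exact exponent for Poisson arrivals.

(ii) The fraction of critical jobs is $(1.32826\ldots+o(1))/T$, and the optimal cost per job is $\theta(m)+(0.99619\ldots+o(1))\kappa\sigma^2/T$.

(iii) This cost is attainable with a look-ahead window $H$ if and only if $H/T\to\infty$. If $H/T\to0$, the best constant is $1.8557\ldots$ in place of $0.99619\ldots$.

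The order $\beta^{2/3}$ is known for causal control of related queues, as the square-root law of [9] and in dynamic pricing [10]. Look-ahead thresholds were found for admission control in [11, 12], where the critical window is logarithmic and the gain is unbounded. Adaptive and non-adaptive tracking of Brownian motion in a strip are compared in [13]. To our knowledge, (i)–(iii) are new. The Brownian constants in (ii) are taken from [14, 15].

Section 2 states the model. Section 3 solves the deterministic problem in closed form. Sections 4, 5 and 6 prove (i), (ii) and (iii), respectively, and Section 7 concludes.

## 2 A Single-Stage System with Random Arrivals

Jobs arrive at times $a_1<a_2<\cdots$ and are served in order. Job $i$ receives a service time $u_i>0$ and departs at

$$x_i=\max(x_{i-1},a_i)+u_i,\qquad x_0=-\infty. \tag{1}$$

Its starting, waiting and system times are $s_i=x_i-u_i$, $w_i=s_i-a_i$ and $d_i=x_i-a_i$. The control problem is

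$$\mathbf P:\quad J_N^*=\min_u J_N(u),\qquad J_N(u)=\sum_{i=1}^N\{\theta(u_i)+\beta d_i\}. \tag{2}$$

The linear cost $\beta d_i$ is a limiting case of the strictly convex costs of [2], so we derive all the sample path properties that we need.

**Assumption 1** The function $\theta:(0,\infty)\to(0,\infty)$ is twice continuously differentiable, with $\theta''>0$, $\theta(0+)=\infty$ and $\theta(\infty)=0$.

**Assumption 2** With $a_0=0$, the times $\tau_i=a_i-a_{i-1}$ are i.i.d. and have a bounded density, and $Ee^{\lambda\tau_1}<\infty$ for some $\lambda>0$.

An example is $\theta(u)=1/u$ with Poisson arrivals. We write $\xi_i=\tau_i-m$ and $R_n=a_n-nm$. Let $g:(0,\infty)\to(0,\infty)$ be the decreasing inverse of $-\theta'$. Then

$$\min_{u>0}\{\theta(u)+pu\}=\int_0^p g, \tag{3}$$

with unique minimizer $g(p)$. Indeed, the left side has derivative $g(p)$ and vanishes as $p\downarrow0$. Put $p_0=-\theta'(m)$, so that $g(p_0)=m$ and $g'(p_0)=-1/\kappa$. We use the scales

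$$T=(\kappa\sigma/\beta)^{2/3},\qquad D=\sigma\sqrt T,\qquad L=p_0/\beta. \tag{4}$$

Note that $\beta D=\kappa\sigma^2/T$ and that $L$ is of order $T^{3/2}$.

The function $\theta$ and the law of $\tau_1$ are fixed. The letters $c,C$ denote positive constants independent of $\beta$, and $o(1)$ refers to $\beta\to0$. Limits in $N$ are always taken first.

## 3 Properties of the Optimal Sample Path

This section requires only Assumption 1.

**Definition 1** Job $i$ is *critical* if $x_i=a_{i+1}$. Cutting the job sequence wherever $x_i<a_{i+1}$ gives the *busy periods*. Cutting it wherever $x_i\le a_{i+1}$ gives the *blocks*.

For real $t\in(0,N]$ and integers $1\le k\le\lceil t\rceil$, define

$$A_k(t)=a_k+\sum_{j=k}^{\lceil t\rceil}g\big(\beta(t-j+1)\big), \tag{5}$$

and let $k(t)$ be the smallest maximizer of $A_k(t)$.

**Lemma 1** The function $k(t)$ is nondecreasing.

Proof : For $k<l\le\lceil t\rceil$, the difference

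$$A_l(t)-A_k(t)=a_l-a_k-\sum_{j=k}^{l-1}g\big(\beta(t-j+1)\big) \tag{6}$$

is strictly increasing in $t$. ■

We recover the optimal controls by inverting $k(t)$, a device known in isotonic estimation as the switch relation (see [15]). Let $t_i=\sup\{t:k(t)\le i\}$, and note that $t_i\ge i$.

**Theorem 1** Under Assumption 1, the unique solution of $\mathbf P$ and its cost are

$$u_i^*=g\big(\beta(t_i-i+1)\big), \tag{7}$$

$$J_N^*=\beta\int_0^N\big[\max_kA_k(t)-a_{\lceil t\rceil}\big]\,dt. \tag{8}$$

Moreover, every control sequence satisfies

$$J_N(u)-J_N^*\ge\sum_{i=1}^N\big[\theta(u_i)-\theta(u_i^*)-\theta'(u_i^*)(u_i-u_i^*)\big]. \tag{9}$$

Proof : Define $u^*$ by (7). Call the jobs sharing a value $t_i=t$ a *group*. They are the jobs $k,\dots,k'-1$, where $k=k(t-)$ and $k'=k(t+)$, with $k(N+)=N+1$. Letting $s\uparrow t$ in $A_l(s)\le A_k(s)$ and using (6) gives

$$a_l\le a_k+u_k^*+\cdots+u_{l-1}^*,\qquad k<l<k'. \tag{10}$$

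If $t<N$, letting $s\downarrow t$ in $A_{k'}(s)-A_k(s)\ge0$ gives

$$a_{k'}\ge a_k+u_k^*+\cdots+u_{k'-1}^*. \tag{11}$$

If also $t>k'-1$, the argument for (10) applies to $l=k'$, so (11) is an equality. By induction over the groups, each group starts at the arrival of its first job and is served without idling. The server can idle after job $j$ only if $t_j=j$.

For arbitrary controls, (1) implies

$$x_{\lceil t\rceil}\ge a_{k(t)}+\sum_{j=k(t)}^{\lceil t\rceil}u_j. \tag{12}$$

For $u^*$ this is an equality whenever $t\notin\{t_1,\dots,t_N\}$. Indeed, job $k(t)$ then opens a group, and $t_j>t>j$ for $k(t)\le j<\lceil t\rceil$.

Up to endpoints, job $j$ appears in (12) exactly when $j-1<t<t_j$. Set $p_j=\beta(t_j-j+1)=-\theta'(u_j^*)$ for $1\le j\le N$. Integration of (12) yields

$$J_N(u)\ge\beta\int_0^N(a_{k(t)}-a_{\lceil t\rceil})\,dt+\sum_{j=1}^N[\theta(u_j)+p_ju_j],$$

with equality at $u^*$. This proves optimality, (9) and uniqueness. By (3), the $j$th summand at $u^*$ is $\beta\int_{j-1}^{t_j}g(\beta(t-j+1))\,dt$, which gives (8). ■

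**Corollary 1** Let $U_l=\sum_{j=1}^lg(\beta j)$. Job $n<N$ ends an optimal busy period if and only if

$$a_{n+1}>\max_{1\le k\le n}\{a_k+U_{n-k+1}\}. \tag{13}$$

Proof : The right side is $\max_kA_k(n)$. Idling after job $n$ implies $t_n=n$, and so does (13), by (6). When $t_n=n$, the group of job $n$ starts at $k(n-)$, which maximizes $A_k(n)$. Hence $x_n^*=\max_kA_k(n)$. ■

## 4 Busy Periods and Zones

Condition (13) does not involve $N$, so it defines busy periods for an infinite job sequence. Let $M\le\infty$ be the number of jobs in the first one. Define

$$I(u)=\sup_{\lambda\ge0}\{\lambda u-\log Ee^{\lambda\tau_1}\},\qquad \Gamma=\int_0^{p_0}I(g(p))\,dp\in(0,\infty].$$

**Theorem 2** Under Assumptions 1–2, the jobs ending optimal busy periods form a (possibly terminating) renewal process. With $r_0=1$ and $r_n=P(a_l>U_l,\ 1\le l\le n)$,

$$Ez^M=1-\Big(\sum_{n\ge0}r_nz^n\Big)^{-1}\quad(0<z<1),\qquad EM=\frac1{\lim_n r_n}.$$

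For every $\beta<p_0$,

$$\beta\log EM\ge\int_\beta^{p_0}I(g(p))\,dp. \tag{14}$$

For Poisson arrivals, $\beta\log EM\to\Gamma<\infty$.

Proof : Suppose (13) holds at $n$. Since $U$ is subadditive, for $k\le n<n'$ we have

$$a_k+U_{n'-k+1}\le a_k+U_{n-k+1}+U_{n'-n}<a_{n+1}+U_{n'-n}.$$

Thus jobs $1,\dots,n$ drop out of all later tests, which then depend only on $\tau_{n+2},\tau_{n+3},\dots$. This is the renewal property. Reversing $\tau_2,\dots,\tau_{n+1}$ shows that (13) has probability $r_n$. The renewal equation gives the generating function, and letting $z\uparrow1$ gives the mean.

Let $n=\lfloor L\rfloor$ and $\lambda_1\ge\cdots\ge\lambda_n\ge0$. On the event defining $r_n$, summation by parts gives $\sum_j\lambda_j(\tau_j-g(\beta j))\ge0$. Therefore

$$-\log r_n\ge\sum_{j=1}^n\big[\lambda_jg(\beta j)-\log Ee^{\lambda_j\tau_1}\big].$$

The maximizers of the individual terms over $[0,K]$ are nonincreasing in $j$, so they are admissible. Letting $K\to\infty$ gives $-\log r_n\ge\sum_{j\le n}I(g(\beta j))$. Since $I\circ g$ is nonincreasing, (14) follows.

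For Poisson arrivals, $I(u)\le u/m$, so $\Gamma<\infty$. Fix $\delta>0$ and divide the indices into consecutive batches $0,1,2,\dots$ of size $n=\lceil\delta/\beta\rceil$. Put $\nu=\lfloor p_0/\delta\rfloor+1$. The following independent events together imply $a_l>U_l$ for all $l$.

1) In batch $0$, each $\tau_j$ exceeds $g(\beta j)$. This has probability $e^{-U_n/m}$.

2) In batch $j$, for $1\le j<\nu$, every initial average of the $\tau_i$ exceeds $g(j\delta)$. If the full average does so, some cyclic shift of the batch has this property. By Cramér's theorem, the probability is at least $n^{-1}e^{-n(I(g(j\delta))+o(1))}$.

3) Starting from batch $\nu$, every initial average exceeds $g(\nu\delta)<m$. This has a positive probability independent of $\beta$.

Hence $\limsup\beta\log EM\le m^{-1}\int_0^\delta g+\Gamma$. Let $\delta\to0$. ■

**Remark 1** The two algorithms of [2] compare $a_{n+1}$ with the optimal departure time $x_n^*(k,n)$ of job $n$ in the current segment $k,\dots,n$. By the proofs of Corollary 1 and Theorem 2, this time is the right side of (13). Algorithm II differs from Algorithm I by also closing a zone at equality, which has probability zero. Thus zones and busy periods coincide almost surely, and (14) bounds from below the mean dimension that the subproblems of either algorithm reach.

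## 5 Critical Jobs and the Optimal Cost

From now on, Assumptions 1–2 hold and $\beta$ is sufficiently small.

We first construct a stationary optimal path. Extend $(\tau_i)$ to all $i\in\mathbb Z$, and allow all real $t$ and all $k\le\lceil t\rceil$ in (5). The maximum exists because $g(\infty)=0$. Since $k(t)$ is monotone and $k(t)-t$ is stationary under integer shifts, the $t_i$ and the groups are finite. Use the controls (7) and start each group at its first arrival. By (10)–(11), the resulting path obeys (1). Stars on sample path quantities will refer to this path.

Almost surely, its groups are its blocks. Indeed, equality in (10) determines $t$ from $a_l-a_k$. Then either $t=k'-1$, or equality in (11) determines the independent variable $a_{k'}-a_l$. Both events are null.

On any path, put $v_i=s_{i+1}-s_i-m$. Then $v_i\ge u_i-m$ and $w_{i+1}=w_i+v_i-\xi_{i+1}$. Also put $k_0(t)=\lceil t-L\rceil$.

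**Lemma 2** For all $t$, $i$, $y\ge1$ and $r\ge1$:

(a) $P(|k(t)-k_0(t)|>yT)+P\big(\max_kA_k(t)-A_{k_0(t)}(t)>yD\big)\le Ce^{-cy}$.

(b) If $\ell_i$ is the size of the block of job $i$, then $P(|t_i-i-L|>yT)+P(\ell_i>yT)\le Ce^{-cy}$.

(c) $\|d_i^*\|_r\le C_r\sqrt T$ and $\|v_i^*\|_r\le C_r/\sqrt T$.

Proof : (a) Write $k_0=k_0(t)$ and $\omega=t-k_0+1-L\in(0,1]$. By (6),

$$A_{k_0+n}(t)-A_{k_0}(t)=R_{k_0+n}-R_{k_0}-\Delta_n, \tag{15}$$

where $\Delta_0=0$ and $\Delta_{n+1}-\Delta_n=g(p_0+\beta(\omega-n))-m$. These increments have the sign of $n$, apart from an $O(\beta)$ term at $n=0$. Their absolute value is at least $c_0/\sqrt T$ when $|n|\ge T/2$. Thus $\Delta_n\ge c_0(|n|-T)/\sqrt T$.

For $\lambda=c_1/\sqrt T$ with $c_1$ small, the processes $\exp\{\lambda(\pm R_n-c_0n/(2\sqrt T))\}$, $n\ge0$, are supermartingales. Hence

$$Z=T^{-1/2}\sup_{n\in\mathbb Z}\big\{R_{k_0+n}-R_{k_0}-c_0|n|/(2\sqrt T)\big\}$$

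satisfies $P(Z>y)\le2e^{-c_1y}$. The quantity (15) is at most $\sqrt T\,(Z+c_0-c_0|n|/(2T))$, which proves (a).

(b) Apply (a) at $t=i+L\pm yT$ and $t=i+L\pm2yT$, and use Lemma 1.

(c) Let $1\le y\le T^{1/4}$. Outside an event of probability $Ce^{-cy}$, we have $|t_i-i-L|\le yT$, $\ell_i\le yT$, and $|R_{i+n}-R_i|\le y\sqrt T$ for $|n|\le yT$. Then $|u_j^*-m|\le Cy/\sqrt T$ throughout the block of job $i$, so $d_i^*\le Cy^2\sqrt T$. Also $t_i>i$, so $v_i^*=u_i^*-m$.

It remains to treat an event of probability $Ce^{-cT^{1/4}}$. Since $t_i\ge i$, we always have

$$d_i^*\le\max_kA_k(i)-a_i\le C/\beta+\sqrt T(Z+c_0),$$

and $|v_i^*|\le m+d_i^*+\tau_{i+1}$. These bounds have moments polynomial in $T$, so the Cauchy–Schwarz inequality completes the proof. ■

The stationary path describes $\mathbf P$ for large $N$. The two versions of $k(t)$ agree for $t_0<t\le N$, so the two paths agree on all jobs with $t_0<t_i<N$. At most $\ell_0+N-k(N)+1$ jobs are exceptional. This number has bounded mean and is $o(N)$ almost surely. By the ergodic theorem, the fraction of critical jobs in $\mathbf P$ converges almost surely to $\rho=P(x_0^*=a_1)$. By (8), $J_N^*/N$ converges almost surely and in mean to

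$$J_\infty=\beta\int_0^1E\big[\max_kA_k(t)-a_1\big]dt\ \ge\ E[\theta(u_0^*)+\beta d_0^*]. \tag{16}$$

The inequality follows by discarding the nonnegative costs of the exceptional jobs.

We next describe the limit object. Let $B$ be two-sided standard Brownian motion and $X(s)=B(s)-s^2/2$. We use two published facts. First,

$$\mu:=E\max_sX(s)=0.996193\ldots$$

by [14, (2.5)]. Second, the vertices of the least concave majorant of $X$ form a stationary point process of intensity $4\mu/3$ [15, Lemma 2.4 and (2.21)]. Let $S$ and $\Lambda$ be the slope and horizontal length of the face of this majorant above $0$. Stationarity gives

$$E[1/\Lambda]=4\mu/3. \tag{17}$$

**Lemma 3** Let $B_T(s)=R_{\lfloor Ts\rfloor}/D$. As $\beta\to0$,

$$\big(B_T,\ \sqrt T(u_0^*-m)/\sigma,\ \ell_0/T\big)\Rightarrow(B,S,\Lambda).$$

Proof : By (6) and $\beta T^2/\kappa=D$, uniformly for bounded $s$ and $\alpha$,

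$$D^{-1}\big[A_{\lfloor Ts\rfloor}(L+\alpha T)-A_0(L+\alpha T)\big]=B_T(s)-s^2/2+\alpha s+o(1).$$

By Donsker's theorem and Lemma 2, the family $(B_T,(t_0-L)/T,k(t_0-)/T,k(t_0+)/T)$ is tight. Let $(B,\alpha,s_-,s_+)$ be a subsequential limit. With probability tending to one, (11) is an equality for the block of job $0$, so both $k(t_0-)$ and $k(t_0+)$ maximize $A_k(t_0)$. Therefore $s_-\le0\le s_+$ both maximize $X(s)+\alpha s$.

Almost surely, no supporting line touches $X$ at $0$, because $\limsup_{s\downarrow0}B(s)/s=\infty$. Nor does one touch at three points. To see this, enclose the points in disjoint rational intervals. The path over the first two intervals determines the line. The maximum over the third, relative to that line, contains an independent Gaussian increment, and so is almost surely nonzero.

Hence $[s_-,s_+]$ is the face above $0$, and $S=-\alpha$. Finally, (7) shows that $\sqrt T(u_0^*-m)/\sigma+(t_0-L)/T\to0$ in probability. ■

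Lemma 3 alone does not count critical jobs, since many very short blocks could disappear in the limit. The next lemma excludes this.

**Lemma 4** $P(\ell_0\le\varepsilon T)\le C\varepsilon^{5/4}$ for all $\varepsilon>0$.

Proof : We first show that, for $T^{-1/2}\le\delta\le1$ and either sign,

$$P(\pm R_l\le\delta l,\ 1\le l\le T)\le C\delta. \tag{18}$$

Let $\pi_n$ be this probability with $n$ in place of $T$. Sparre Andersen's identity [16, XII.7] states that

$$\sum_{n\ge0}\pi_nz^n=\exp\sum_{n\ge1}\frac{z^n}nP(\pm R_n\le\delta n).$$

Take $z=1-1/T$. The left side is at least $cT\pi_{\lfloor T\rfloor}$. By the Berry–Esseen theorem, $P(\pm R_n\le\delta n)\le\frac12+Cn^{-1/2}+C\delta\sqrt n$. So the terms $n\le\delta^{-2}$ contribute at most $\log(1/\delta)+C$ to the exponent. The other terms contribute at most $\log(T\delta^2)+C$. This proves (18).

We may assume $1/T\le\varepsilon\le1/2$. By Lemma 2, we can choose $y=C\log(1/\varepsilon)\ge1$ so that $P(|t_0-L|>yT)\le C\varepsilon^2$. For $n\le\varepsilon T$, let $E_n$ be the event that jobs $0,\dots,n-1$ form a block and $|t_0-L|\le2yT$. By stationarity,

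$$P(\ell_0=n,\ |t_0-L|\le yT)\le nP(E_n).$$

On $E_n$, both $0$ and $n$ maximize $A_k(t_0)$. For $|j|\le3T$, the numbers $g(\beta(t_0-j+1))$ increase strictly with $j$ and lie within $\delta=Cy/\sqrt T$ of $m$. By (6), three independent events occur:

1) $|R_n|\le\delta n$, and $R_l<(l/n)R_n$ for $0<l<n$;

2) $R_{-l}\le\delta l$ for $1\le l\le T$;

3) $R_{n+l}-R_n\le\delta l$ for $1\le l\le T$.

The density of $R_n$ is at most $C/\sqrt n$ by the local limit theorem [16, XV.5]. At most one cyclic shift of $\tau_1,\dots,\tau_n$ satisfies the strict inequalities in 1). Thus 1) has probability at most $C\delta/\sqrt n$. With (18), this gives

$$P(\ell_0\le\varepsilon T)\le C\varepsilon^2+C\delta^3\sum_{n\le\varepsilon T}\sqrt n\le C\varepsilon^2+Cy^3\varepsilon^{3/2}\le C\varepsilon^{5/4}.\quad■$$

**Theorem 3** Under Assumptions 1–2, as $\beta\to0$,

$$\rho=\frac{4\mu/3+o(1)}T,\qquad J_\infty=\theta(m)+(\mu+o(1))\frac{\kappa\sigma^2}T.$$

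Proof : By stationarity, job $0$ ends a block with probability $E[1/\ell_0]$. Lemma 4 makes $T/\ell_0$ uniformly integrable, so Lemma 3 and (17) give $TE[1/\ell_0]\to4\mu/3$. If job $0$ ends a block and is not critical, then $t_0=0$. By Lemma 2(b), this has probability at most $Ce^{-c\sqrt T}$. The first claim follows.

For the cost, split the maximum in (16) at $k_0(t)$. For $0<t\le1$,

$$E[A_{k_0(t)}(t)-a_1]=m+\sum_{l\ge0:\ t+l\le L+1}\big[g(\beta(t+l))-m\big].$$

By (3), this contributes $\beta m+\int_0^{p_0+\beta}(g-m)=\theta(m)+O(\beta)$ to $J_\infty$.

In (15), $\Delta_{\lfloor Ts\rfloor}/D\to s^2/2$ locally uniformly. Donsker's theorem and Lemma 2(a) therefore give

$$D^{-1}E\big[\max_kA_k(t)-A_{k_0(t)}(t)\big]\to\mu,$$

boundedly in $t$. Since $\beta D=\kappa\sigma^2/T$ and $\beta=o(1/T)$, the proof is complete. ■

**Remark 2** Equally spaced arrivals cost $\theta(m)+O(\beta)$ per job, so $J_\infty-\theta(m)$ measures the cost of variability. Theorem 3 shows that this cost is asymptotically $\frac34\kappa\sigma^2$ per critical job.

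## 6 Control with Limited Look-Ahead

We now show that the block size determines how far ahead a controller must see.

**Definition 2** A *controller with look-ahead $H$* is a measurable map from infinite arrival sequences to controls with the following property. If one sequence gives departure time $x_i$, then so does every sequence with the same arrivals in $[0,x_i+H]$. Its cost is $\limsup_N E J_N(u)/N$, and $\bar J(H)$ is the infimum of these costs.

This includes the controllers that choose $u_i$ at time $s_i$ from the arrivals up to $s_i+H$, as well as those that revise it during service. The interarrival law is known to the controller. Clearly $\bar J(0)\ge\bar J(H)\ge J_\infty$.

Set $\psi(v)=\theta(m+v)-\theta(m)+p_0v$ and $\psi_T(z)=\psi(\sigma z/\sqrt T)/(\beta D)$. These functions are convex and nonnegative, and $\psi_T(z)\to z^2/2$ locally uniformly. We have $\theta(u_i)\ge\theta(m+v_i)$ and $\sum_{i\le N}Ev_i=Ew_{N+1}$. For a controller of finite cost, $Ew_{N+1}$ is bounded along a subsequence of $N$. Along that subsequence,

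$$\text{cost}\ \ge\ \theta(m)+\limsup\frac1N\sum_{i=1}^NE[\psi(v_i)+\beta w_{i+1}]. \tag{19}$$

Let $0>\zeta_1>\zeta_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$, and define

$$\gamma=-2^{-1/3}\zeta_1=1.8557\ldots,\qquad b_0(q)=\frac d{dq}\log\mathrm{Ai}\big(2^{1/3}(q-\gamma)\big),\quad q>0.$$

The Airy equation and the product formula for $\mathrm{Ai}$ give

$$b_0'+b_0^2=2(q-\gamma),\qquad b_0'(q)=-\sum_{k\ge1}\big(q+2^{-1/3}(\zeta_1-\zeta_k)\big)^{-2}. \tag{20}$$

Also, $b_0(q)\sim1/q$ as $q\to0$, and $b_0(q)\sim-\sqrt{2q}$ as $q\to\infty$. Up to scaling, $b_0$ is the drift of the Ferrari–Spohn diffusion [17]. An analogous ground-state drift is used for tracking in [13].

**Lemma 5** If $H/T\to0$, then $\bar J(H)\ge\theta(m)+(\gamma-o(1))\beta D$.

Proof : Fix $\varepsilon>0$ and a large $K$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,K]$, vanishes outside $(-\varepsilon/2,2K)$, and has $|\chi'|\le2/K$ on $[K,2K]$. Define a bounded smooth function $f$ by $f'(q)=-\chi(q)b_0(q+\varepsilon)$. The function $G=\frac12(f')^2-\frac12f''$ is Lipschitz. By (20), for $K$ large,

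$$G(q)\le\chi(q)(q+\varepsilon-\gamma)+CK^{-1/2}\le q-\gamma+2\varepsilon,\qquad q\ge0. \tag{21}$$

We remove the look-ahead by a shift. Let $h=\lceil(H+(2K+1)D)/m\rceil+1=o(T)$, and put

$$Y_i=(s_i+hm-a_{i+h})/D,\qquad Y_i'=Y_i+v_i/D.$$

Then $Y_{i+1}=Y_i'-\xi_{i+h+1}/D$. If $Y_i'<2K+1$, then $s_{i+1}+H<a_{i+h}$. By Definition 2, $\min(Y_i',2K+1)$ is therefore a function of $a_1,\dots,a_{i+h}$, and is independent of $\xi_{i+h+1}$. Since $f$ is constant beyond $2K$ and $TP(\xi_1>D)\to0$, Taylor's formula gives

$$TE[f(Y_{i+1})-f(Y_i')]=\tfrac12Ef''(Y_i')+o(1). \tag{22}$$

All error terms in this proof are uniform in $i$ and in the controller.

Next, with $z=Tv_i/D$,

$$T[f(Y_i')-f(Y_i)]+\psi_T(z)\ge-\tfrac12f'(Y_i')^2-o(1). \tag{23}$$

For $|z|\le4\|f'\|_\infty$, the left side is $zf'(Y_i')+z^2/2+o(1)$, which proves (23). For larger $|z|$, convexity gives $\psi_T(z)\ge\|f'\|_\infty|z|$, so the left side is nonnegative.

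Finally, $E|Y_i'-w_{i+1}/D|\le\sigma\sqrt h/D=o(1)$. Combining this with (21)–(23),

$$\frac{E[\psi(v_i)+\beta w_{i+1}]}{\beta D}\ge\gamma-2\varepsilon-o(1)-TE[f(Y_{i+1})-f(Y_i)].$$

Average over $i$, apply (19), and let $\varepsilon\to0$. ■

The matching controller must make idling very rare, because each unit of idle time costs $p_0$.

**Lemma 6** $\bar J(0)\le\theta(m)+(\gamma+o(1))\beta D$.

Proof : Fix $\varepsilon>0$, let $b=\max(b_0,-K)$, and consider the positive convex function

$$f(q)=-\log\mathrm{Ai}\big(2^{1/3}(q-\gamma)\big)+\varepsilon(q^2+q^{-1/2}).$$

By (20), the function $\Phi=q+\frac12b^2+bf'+\frac12f''$ equals

$$\gamma+\tfrac12(b-b_0)^2+\varepsilon\big[1+b(2q-\tfrac12q^{-3/2})+\tfrac38q^{-5/2}\big].$$

Near $0$, the bracket is asymptotic to $-\frac18q^{-5/2}$. For large $q$, it is at most $qb\le-q$. The term $(b-b_0)^2$ is nonzero only where $b=-K$, and there it is $O(q)$. Hence, for $K=K(\varepsilon)$ large and an absolute constant $C_0$,

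$$\Phi(q)\le\gamma+C_0\varepsilon-\frac\varepsilon{16}(q+q^{-5/2}),\qquad q>0. \tag{24}$$

Let $\underline q=D^{-3/4}$ and $q_i=\underline q+w_i/D$. Use the feedback law

$$u_i=m+\sigma b(q_i)/\sqrt T.$$

Then $u_i\to m$ uniformly, so $\psi_T(b(q_i))=(\frac12+o(1))b(q_i)^2$ and $d_i\le Dq_i$. With $\tilde q_i=q_i+b(q_i)/T-\xi_{i+1}/D$, we have $q_{i+1}=\max(\tilde q_i,\underline q)$. The idle time after job $i$ is $v_i-(u_i-m)=D(q_{i+1}-\tilde q_i)$. Since $\sum_{i\le N}Ev_i\ge0$,

$$EJ_N(u)\le N\theta(m)+\beta D\sum_{i=1}^NE\big[q_i+\psi_T(b(q_i))+L(q_{i+1}-\tilde q_i)\big]. \tag{25}$$

Condition on $q_i=q$. If $\xi_{i+1}\le D^{1/8}$, then $|\tilde q_i-q|\le q/2$. On $(0,\underline q]$ we have $-Tf'\ge\varepsilon TD^{9/8}/2\ge L$ for small $\beta$. Consequently,

$$Tf(q_{i+1})+L(q_{i+1}-\tilde q_i)\le Tf(\tilde q_i).$$

If $\xi_{i+1}>D^{1/8}$, then $q_{i+1}\le q$, so $f(q_{i+1})-f(q)\le f(\underline q)$ by convexity. The idle time is at most $\tau_{i+1}$. This event has probability at most $Ce^{-cD^{1/8}}$, so it contributes at most $o(1)$.

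Now expand $f(\tilde q_i)$ on the first event. By (20), $|f'|\le C(q+q^{-3/2})$, $f''\le C(1+q^{-5/2})$ and $|f'''|\le C(1+q^{-7/2})$. After multiplication by $T$, the expected third-order remainder is at most $CD^{-1}(1+q^{-7/2})\le CD^{-1/4}(1+q^{-5/2})$. Also $b(q)^2/T\to0$ uniformly for $q\ge\underline q$.

It follows that the bracket in (25), plus $T[f(q_{i+1})-f(q_i)]$, has conditional mean at most $\Phi(q)+o(1)(q+q^{-5/2})$. By (24), this is at most $\gamma+C_0\varepsilon$ for small $\beta$. Sum over $i$, use $f\ge0$, and let $\varepsilon\to0$. ■

With a long window, we let the server follow a forecast of the stationary optimal path. Averaging over many forecast horizons keeps the revisions small.

**Lemma 7** If $H/T\to\infty$, then $\bar J(H)\le J_\infty+o(1/T)$.

Proof : Let $n=\lfloor H/(2m)\rfloor$, let $\mathcal F_i$ be generated by $\tau_1,\dots,\tau_i$, and define target departure times

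$$z_i=\frac1n\sum_{h=1}^nE[s_{i+1}^*\mid\mathcal F_{i+h}]\ \ge a_{i+1},\qquad i\ge0.$$

The centered increments $\hat v_i=z_i-z_{i-1}-m$ satisfy

$$\hat v_i=\frac1n\sum_{h=1}^nE[v_i^*\mid\mathcal F_{i+h}]+\frac{E[w_i^*\mid\mathcal F_{i+n}]-E[w_i^*\mid\mathcal F_i]}n.$$

Stationarity gives $Ev_i^*=0$, so $E\hat v_i=0$. By Lemma 2(c) and $n/T\to\infty$, for every $r\ge1$,

$$\|\hat v_i\|_r\le\|v_0^*\|_r+o(T^{-1/2})\le C_rT^{-1/2}. \tag{26}$$

If $a_{i+n}\le a_i+H$, the controller knows $z_i$ and chooses $u_i=\max(m/2,z_i-s_i)$. Otherwise it chooses $u_i=m/2$. Call a quantity *negligible* if it is $O(T^{-r})$ for every $r$, uniformly in $i$. The second case has negligible probability.

Since $a_i\le z_{i-1}$, induction gives $x_i\le\max_{0\le j\le i}(z_{i-j}+jm/2)$. Put $V_j=z_i-z_{i-j}-jm$. By (26), $\|V_j\|_r\le C_rj/\sqrt T$. Since $\|z_i-a_{i+1}\|_r\le C_r\sqrt T$, we also have $\|V_j\|_r\le C_r(\sqrt T+\sqrt j)$. Together these give $\|V_j\|_r\le C_rj(jT)^{-1/4}$. Now

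$$(x_i-z_i)^+\le\sum_{j=1}^i|V_j|\,\mathbf 1\{|V_j|>jm/2\}.$$

By Markov's inequality, both $P(x_i>z_i)$ and $E(x_i-z_i)^+$ are negligible.

For $i\ge2$, outside an event of negligible probability, we therefore have $x_{i-1}=z_{i-1}$, $x_i=z_i$, $u_i=m+\hat v_i$ and $|\hat v_i|\le T^{-1/4}$. In all cases $\theta(u_i)\le\theta(m/2)$. Taylor's formula and (26) yield

$$E[\theta(u_i)+\beta d_i]\le\theta(m)+\tfrac\kappa2E(v_0^*)^2+\beta Ew_0^*+o(1/T).$$

By Lemma 2(c), $\frac\kappa2E(v_0^*)^2\le E\psi(v_0^*)+o(1/T)$. By (16), $\theta(m)+E\psi(v_0^*)+\beta Ew_0^*\le J_\infty$. ■

**Lemma 8** If $H\le\eta T$ for a fixed $\eta$, then $\liminf T(\bar J(H)-J_\infty)>0$.

Proof : Suppose instead that, along a sequence $\beta\to0$, there are such controllers of cost $J_\infty+o(1/T)$. Averages over $i$ below are upper limits along the subsequence in (19).

When $|u_i^*-m|\le m/2$ and $|u_i-u_i^*|>\varepsilon/\sqrt T$, the $i$th term of (9) is at least $c\varepsilon^2/T$. The finite and stationary optimal controls differ on a bounded expected number of jobs. Hence, for each $\varepsilon>0$, the average of $P(|u_i-u_i^*|>\varepsilon/\sqrt T)$ tends to zero.

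By (19) and Theorem 3, the average of $Ew_{i+1}$ is $O(\sqrt T)$. Put $\eta'=2(\eta+1)/m$ and $h=\lceil\eta'T\rceil$. Then the average probability of $s_{i+1}+H<a_{i+h}$ tends to one. On this event, independently resampling all $\tau_j$ with $j>i+h$ leaves $u_i$ unchanged.

Consequently, this resampling changes $\sqrt T\,u_i^*$ by an amount tending to zero in probability; the law of the change does not depend on $i$. Apply Lemma 3 to both arrival sequences. It follows that $S$ is unchanged when the increments of $B$ after time $\eta'$ are resampled. Thus $S$ is determined by $B$ on $(-\infty,\eta']$.

However, for any $K$, the inequality $S\le K$ implies

$$X(\eta'+1)\le\sup_{s\le0}\{X(s)-Ks\}+K(\eta'+1).$$

Given $B$ on $(-\infty,\eta']$, this fails with positive probability. So the conditional law of $S$ is unbounded, a contradiction. ■

**Theorem 4** Let Assumptions 1–2 hold, let $H=H(\beta)\ge0$, and let $\beta\to0$.

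1) If $H/T\to0$, then $\bar J(H)=\theta(m)+(\gamma+o(1))\kappa\sigma^2/T$.

2) $\bar J(H)=\theta(m)+(\mu+o(1))\kappa\sigma^2/T$ if and only if $H/T\to\infty$.

Proof : Part 1) follows from Lemmas 5 and 6. In part 2), sufficiency follows from Theorem 3 and Lemma 7. Necessity follows from Lemma 8, applied along a sequence on which $H/T$ is bounded. ■

**Remark 3** The ratio $\gamma/\mu\approx1.863$ depends on neither $\theta$ nor the interarrival law. In the limit, knowing the arrivals removes about $46\%$ of the cost of variability.

### 6.1 Numerical Example

Take $\theta(u)=1/u$ and Poisson arrivals of rate $1$. Then $T=(2/\beta)^{2/3}$, $g(p)=p^{-1/2}$, $I(u)=u-1-\log u$ for $u\ge1$, and $\Gamma=1/2$. In the table, the second column is the rigorous bound (14). The other columns are the leading terms of Theorems 3 and 4.

| $\beta$ | Mean jobs per busy period | Jobs per critical job | $J_\infty-1$ | $\bar J(0)-1$ |
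|---|---|---|---|---|
| $10^{-2}$ | $>10^{14}$ | $26$ | $0.058$ | $0.109$ |
| $10^{-3}$ | $>10^{191}$ | $120$ | $0.0126$ | $0.0234$ |

## 7 Conclusions

For identical jobs with a small linear system-time cost and renewal arrivals satisfying Assumption 2, the optimal sample path has two widely separated scales. Busy periods and zones, at which the forward algorithms decompose the problem, have mean size at least exponential in $1/\beta$. Blocks contain on the order of $\beta^{-2/3}$ jobs. The block scale determines both the cost of variability and the look-ahead needed to attain it.

We have not determined the limiting cost when $H/T$ tends to a positive finite value. Our results place its constant above $\mu$ and at most $\gamma$. Strictly convex system-time costs and multi-stage systems also remain open, since the closed form of Theorem 1 does not apply to them.
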